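\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\framed}[1]{\bigskip\noindent\fbox{\begin{minipage}{0.96\linewidth}#1\end{minipage}}\bigskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Nh}{N_{\mathrm{hard}}}
\newcommand{\Ns}{N_{\mathrm{soft}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}

\title{Efficient Unbiased Sparsification\\ of an Unknown Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{efficient unbiased $m$-sparsification} of a probability vector $p$ is a random $m$-sparse vector with mean $p$ that minimizes the expected value of every convex permutation-invariant divergence from $p$. The usual constructions read the entries of $p$. We ask whether one can be produced, exactly, from independent draws from an unknown $p$. We show that the heavy entries of $p$ must be known in advance. The task then reduces to choosing $m$ distinct outcomes so that outcome $i$ is chosen with probability $mp_i$. Under the promise $\max_i mp_i\le\delta<1$, we prove that the optimal expected number of draws is
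\[
m+\Theta\Bigl(\frac{m\sqrt\delta}{1-\delta}\min\Bigl\{m,\frac1{1-\delta}\Bigr\}\Bigr),
\]
with absolute constants and no dependence on the number of outcomes. If the sparsity constraint need only hold on average, the optimal number is $\Theta(m/(1-\delta))$. The two constraints allow the same squared error, yet their sample complexities differ by an unbounded factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

Imagine a probability distribution $p$ on $[n]=\{1,\dots,n\}$ that we can draw from but cannot evaluate. We would like to replace it with a random distribution $Q$ that has mean $p$ and is supported on at most $m$ outcomes. The empirical distribution of $m$ draws qualifies, but it wastes part of the budget whenever an outcome repeats. Someone who knew $p$ could do better. Barnes et al.~\cite{eus} found the optimal $Q$ and showed that it is the same for a large class of divergences. Can we match that optimum exactly without knowing $p$, and how many draws does it take?

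We refer to this as \emph{blind} sparsification. The obvious attempt, drawing until $m$ different outcomes have appeared, is biased. For $m=2$ and $p=(2/5,2/5,1/5)$ it selects the third outcome with probability $7/15$, where $2/5$ is required. The question touches several lines of earlier work.

\begin{enumerate}
\item In \emph{unbiased sparsification}, the optimum for squared Euclidean distance goes back to Fearnhead and Clifford~\cite{fc}, and its independence of the divergence is due to~\cite{eus}. Work on federated learning~\cite{kr,wangni} uses a ``soft'' constraint, which bounds only the expected number of nonzero entries, in place of the ``hard'' constraint above. It is observed in~\cite[Section~IV]{eus} that the two lead to the same inclusion probabilities. In all of this work the vector is an explicit input.

\item A \emph{Bernoulli factory}~\cite{ko,np} turns flips of a coin of unknown bias $x$ into one flip of bias $f(x)$. For $f(x)=\mu x$ with the promise $\mu x\le1-\eps$, Huber~\cite{huber} showed that $9.5\mu/\eps$ expected flips suffice and that this order is optimal. About $\mu$ flips suffice when $\mu x$ is small~\cite{huber2}. Factories whose input is a die are studied in~\cite{morina,taylor}. Our problem asks for $n$ linear factories that share the same draws and produce exactly $m$ heads between them.

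\item In \emph{combinatorial Bernoulli factories}~\cite{nps,ps}, one is given $n$ coins whose biases sum to $m$ and must output an $m$-set with those inclusion probabilities. Sampford's design~\cite{sampford} does this, and polynomial bounds on the number of flips in this model are the subject of~\cite{pn}. Feeding Sampford's procedure with one linear factory per outcome gives a blind sparsifier when all $mp_i\le1-\eps$. However, every round of that procedure flips all $n$ coins, and sparsification is most useful when $n$ is very large.

\item In \emph{exact sampling over unknown alphabets}, Duvignau~\cite{duvignau} starts from the uniform distribution on an unknown set of size $n$. He includes each element independently with probability $m/n$ using $O(m)$ draws, which solves the soft problem for uniform $p$. Sampling in proportion to a power of $p$ is considered in~\cite{powering}, where the cost is governed by the wait for a collision.
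\end{enumerate}

In this paper we determine when blind sparsification can be efficient, and we find its sample complexity up to absolute constants, under both constraints and for all values of the parameters. To our knowledge, no earlier upper bound for nonuniform $p$ is independent of $n$, and no earlier lower bound goes beyond the one for a single coin.

\subsection{Sparsifying a Known Distribution}\label{sec:known}

Throughout, $2\le m<n$. We write $\one_S$ for the indicator vector of a set $S$, $p(S)$ for $\sum_{i\in S}p_i$, and $x_+$ for $\max\{x,0\}$.

We will often \emph{round} a known vector $v\in[0,1]^n$ to a random set. Lay half-open intervals of lengths $v_1,\dots,v_n$ end to end, and keep the indices whose intervals meet a uniformly shifted copy of the integers. This is systematic sampling~\cite{madow}. It keeps $i$ with probability $v_i$, and the size of the resulting set is the floor or the ceiling of $\sum_iv_i$.

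An \emph{unbiased $m$-sparsification} of $p$ is a nonnegative random vector $Q$ with $\E Q=p$ and at most $m$ nonzero entries. A divergence is \emph{convex and permutation-invariant} if, for each fixed $p$, it has the form $\Div(q,p)=F(q)+\alpha\cdot q$ with $F$ convex and symmetric. Squared Euclidean distance and Kullback--Leibler divergence are examples.

\begin{defn}
Let $p$ have more than $m$ positive entries, and let $\ell>0$ solve $\sum_i\min\{1,p_i/\ell\}=m$. Index $i$ is \emph{heavy} if $p_i\ge\ell$ and \emph{light} otherwise. Let $h<m$ be the number of heavy indices. A random vector $Q$ is \emph{preservative} if it agrees with $p$ on the heavy indices, equals $\ell$ on a random set of $m-h$ light indices that contains each light $i$ with probability $p_i/\ell$, and vanishes elsewhere.
\end{defn}

By \cite[Theorem~1]{eus}, the preservative vectors minimize $\E\Div(Q,p)$ among unbiased $m$-sparsifications for every convex permutation-invariant divergence, and they are the only minimizers when the divergence is strictly convex. We therefore use \emph{efficient} as a synonym for preservative. If every $p_i<1/m$, then $\ell=1/m$, and the efficient sparsifications are the vectors $Q=\one_S/m$ with $|S|=m$ and
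\begin{equation}\label{eq:marg}
\Pr(i\in S)=mp_i\qquad\text{for all }i.
\end{equation}
For squared Euclidean distance, passing to the soft constraint removes the condition $|S|=m$ and leaves both \eqref{eq:marg} and the optimal error unchanged.

\subsection{Blind Sparsification}

\begin{defn}
A \emph{blind algorithm} reads independent draws $X_1,X_2,\dots$ from $p$ one at a time. It may use its own randomness, and it decides when to stop and what to output. We write $N$ for the number of draws it reads. It is \emph{efficient on $\cP$} if, for every $p\in\cP$, it stops almost surely and outputs an efficient sparsification of $p$.
\end{defn}

Let $K_i(\omega)$ count the occurrences of $i$ in a finite word $\omega$. The probability that a blind algorithm reads exactly $\omega$ and then gives an output in a set $O$ is
\begin{equation}\label{eq:word}
c(\omega,O)\prod_ip_i^{K_i(\omega)},
\end{equation}
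where $c(\omega,O)\in[0,1]$ does not depend on $p$.

Our first result, in Section~\ref{sec:exist}, is that a compact family of positive distributions admits an efficient blind algorithm exactly when its members have the same heavy entries. Those entries can then be set aside, so the essential family is
\[
\cP_\delta=\{p:\ mp_i\le\delta\text{ for all }i\},\qquad 0<\delta<1.
\]
We write $\eps=1-\delta$.

\begin{defn}
A \emph{soft sampler} with parameters $(m,\delta)$ is a blind algorithm that, for every $p\in\cP_\delta$, stops almost surely and outputs a set $S$ satisfying \eqref{eq:marg}. It is a \emph{hard sampler} if also $|S|=m$ almost surely. Its \emph{cost} is $\sup_{p\in\cP_\delta}\E_pN$. The infimal costs of soft and hard samplers are $\Ns$ and $\Nh$.
\end{defn}

Listing the output of a hard sampler in random order gives $m$ outcomes that are always distinct and that each have law exactly $p$.

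Our main results, in Sections~\ref{sec:soft} and~\ref{sec:hard}, are that for every $n\ge m/\delta+1$,
\[
\Ns\asymp\frac m\eps,\qquad
\Nh-m\asymp\frac{m\sqrt\delta}{\eps}\min\Bigl\{m,\frac1\eps\Bigr\},
\]
where $\asymp$ hides only absolute constants.

These formulas have three consequences. First, for fixed $\delta$, exact efficiency takes $O(m)$ draws however large $n$ is, even though each outcome is then seen only $O(1)$ times on average. Second, as $\delta\to1$, the hard constraint costs a factor of order $\min\{m,1/\eps\}$ more than the soft one. Third, as $\delta\to0$, the optimal cost tends to $m$, but slowly. There are only $O(m\delta)$ repeats to replace among the first $m$ draws, and replacing them without bias takes $\Theta(m\sqrt\delta)$ further draws.

\section{Existence}\label{sec:exist}

We begin by showing that the number of draws has to be unbounded. With a fixed number of draws, the natural choice is the \emph{plug-in} rule. It forms the empirical distribution $\hat p$ and returns an efficient sparsification of $\hat p$, or $\hat p$ itself if that is already $m$-sparse.

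\begin{prop}\label{prop:fixed}
Suppose a blind algorithm reads at most $r$ draws and outputs an unbiased $m$-sparsification for every $p$ in a nonempty, relatively open set of positive distributions. At every such $p$, and for every convex permutation-invariant divergence, it is no better than the plug-in rule with $r$ draws. It is efficient at no such $p$.
\end{prop}
\begin{proof}
See Appendix~\ref{pf:fixed}.
\end{proof}

Once unbounded stopping is allowed, the obstruction comes from the heavy entries, which an efficient sparsification must reproduce exactly.

\begin{theorem}\label{thm:exist}
Let $\cP$ be a compact set of positive distributions on $[n]$. Some blind algorithm is efficient on $\cP$ if and only if all members of $\cP$ have the same heavy indices and agree on those indices.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:exist}.
\end{proof}

Compactness cannot be dropped, for the same reason that a linear factory needs some slack~\cite{ko}. Suppose an algorithm were efficient at every positive $p$ with no heavy index. Some word leads with positive probability to an output with $Q_1=0$. By \eqref{eq:word}, $\Pr_p(Q_1=0)$ then stays bounded away from zero as $p$ approaches a positive distribution with first entry $1/m$. But this probability must equal $1-mp_1$.

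\section{The Soft Constraint}\label{sec:soft}

We could run an adaptive linear factory for each outcome on a common stream of draws, but we would then have to wait for the slowest of them. Instead we construct a factory that fixes its number of flips before seeing any of them. Such a factory is called \emph{oblivious} in~\cite{taylor}. All outcomes can share one oblivious run.

\subsection{Clipping and Carrying}

The next lemma says that an oblivious factory can attain the optimal order of Huber's adaptive one.

\begin{lemma}[Oblivious linear factory]\label{lem:clip}
Let $\mu\ge1$ and $0<\eps<1$. For $j\ge0$ there are positive integers $N_j$, weights $w_j>0$, and functions $\phi_j\colon\{0,\dots,N_j\}\to[0,1]$ such that
\begin{enumerate}[a)]
\item $\sum_jw_j\le1-\eps/8$ and $\sum_jw_jN_j\le230\mu/\eps$;
\item $\phi_j(k)\le2\mu k/N_j$;
\item $\sum_jw_j\,\E\phi_j(\Bin(N_j,x))=\mu x$ for $0\le\mu x\le1-\eps$.
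\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:clip}.
\end{proof}

The construction is explicit. We start from the empirical estimate of $\mu x$ and clip it at height $w_0$. The part above the clip is carried to a larger sample by conditional expectation, which flattens it. It is then clipped at $w_1$, and so on. Mixing over sample sizes goes back to Keane and O'Brien~\cite{ko}, and passing between sample sizes by conditional expectation is used in~\cite{np,lkpr}.

\framed{\textbf{Algorithm.} \emph{Blind Sampling, Soft Constraint (BS-S).}\\
Take $N_j,w_j,\phi_j$ from Lemma~\ref{lem:clip} with $\mu=m$. With probability $1-\sum_jw_j$, return the empty set. With probability $w_j$, read $N_j$ draws, let $K_i$ be the number of them equal to $i$, and round the vector
\[
(\phi_j(K_1),\dots,\phi_j(K_n))
\]
to a set. Return that set.}

Let $T$ be the output. Parts (c), (b) and (a) of the lemma give, in that order,
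\begin{equation}\label{eq:T}
\E\one_T=mp,\qquad |T|\le2m,\qquad \Pr(T=\varnothing)\ge\eps/8
\end{equation}
for every $p\in\cP_\delta$. The cost is at most $230m/\eps$.

\subsection{The Cost of an Omission}

Our lower bounds for $\delta$ near $1$ come from conditioning on the event that a given outcome is left out. For a likely outcome this event is rare, and the runs on which it happens must be long on average.

\begin{lemma}[Cost of an omission]\label{lem:omit}
Let $0<p_i<1/m$. Suppose a blind algorithm stops almost surely and satisfies \eqref{eq:marg} at every distribution in a neighborhood of $p$. Then
\[
\E_p[N\mid i\notin S]\ge1+\frac{m-1}{(1-mp_i)^2}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:omit}.
\end{proof}

We apply this to the following test distributions. Let $k=\lfloor m/\delta\rfloor+1$. For $\delta'<\delta$, put
\begin{equation}\label{eq:test}
p_i=\begin{cases}\delta'/m,&i\le m;\\ (1-\delta')/(k-m),&m<i\le k;\\ 0,&i>k.\end{cases}
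\end{equation}
Since $k>m/\delta$, every entry is strictly below $\delta/m$ once $\delta'$ is close enough to $\delta$.

\begin{theorem}\label{thm:soft}
If $n\ge m/\delta+1$, then
\[
(m-1)/\eps\le\Ns\le230m/\eps .
\]
\end{theorem}
\begin{proof}
BS-S gives the upper bound. At \eqref{eq:test} we have $\Pr(1\notin S)=1-\delta'$, so Lemma~\ref{lem:omit} gives $\E_pN\ge(m-1)/(1-\delta')$. Let $\delta'\to\delta$.
\end{proof}

\section{The Hard Constraint}\label{sec:hard}

We first convert BS-S into a hard sampler. Next we give a second algorithm for small $\delta$, which calls the first one only rarely. Finally we prove lower bounds that match both.

\subsection{Pairing}

The \emph{excess} $\xi(T)=|T|-m$ of an output of BS-S has mean zero. Every mean-zero law is a mixture of mean-zero laws on at most two points, through the decomposition that Hall used for Skorokhod embedding (see~\cite{obloj}). We realize that decomposition by rejection, which does not require knowing the law.

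\framed{\textbf{Algorithm.} \emph{Blind Sampling, Hard Constraint (BS-H).}\\
Obtain $T$ from BS-S, and return it if $\xi(T)=0$. Otherwise obtain further independent sets $T'$ from BS-S until one is accepted. Accept $T'$ with probability $|\xi(T')|/m$ if $\xi(T)\xi(T')<0$, and never otherwise. Round
\[
v=\frac{|\xi(T')|\,\one_T+|\xi(T)|\,\one_{T'}}{|\xi(T)|+|\xi(T')|}
\]
to a set, and return it.}

\begin{lemma}[Pairing]\label{lem:pair}
BS-H is a hard sampler of cost at most
\[
\frac{230m}{\eps}\Bigl(1+\min\Bigl\{2m,\frac8\eps\Bigr\}\Bigr).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:pair}.
\end{proof}

\subsection{Diffuse Distributions}

When $\delta$ is small, the obvious attempt from Section~\ref{sec:intro} is nearly right, and we can afford to repair it. A \emph{trial} reads draws until it has seen $m$ distinct outcomes or has read $2m$ draws. If it has seen $m$ distinct outcomes, it \emph{succeeds} and $S_0$ is the set of them. Otherwise $S_0=\varnothing$. The bias of a trial has the following exact form.

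\begin{lemma}[Bias of a trial]\label{lem:bias}
There is a random set $B\subseteq[n]$, which can be generated blindly from $2m$ draws, such that for all $p$ and $i$,
\[
\Pr(i\in S_0)+2m(2m-1)\,p_i^2\Pr(i\in B)=\kappa\,p_i,
\]
where $\kappa$ depends on $p$ but not on $i$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:bias}.
\end{proof}

The missing term has two factors of $p_i$. We obtain one of them from a random set of size about $m/\sqrt\delta$, and the other by favoring later draws that land in this set.

\framed{\textbf{Algorithm.} \emph{Blind Sampling, Diffuse Case (BS-D).}\\
Assume $\delta\le1/64$. Let $M=\lceil m/\sqrt\delta\,\rceil$ and $L=m/(2M\delta)$, and define $\eta$ by $\eta/(1-\eta)=4\delta(2m-1)/m$. Repeat the following round, with fresh draws, until a set is returned.

With probability $1-\eta$, run a trial and return $S_0$ if it succeeds.

With probability $\eta$, obtain $A_0$ from BS-H with parameters $(M,1/2)$, generate $B$ independently, and put $A=A_0\cap B$. Return the output of BS-H with parameters $(m,1/2)$, run on simulated draws from
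\[
q_i=Lp_i\one\{i\in A\}+(1-Lp(A))\,p_i .
\]}

\begin{lemma}\label{lem:diffuse}
For $\delta\le1/64$, BS-D is a hard sampler of cost $m+O(m\sqrt\delta)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:diffuse}, which also explains how to draw from $q$.
\end{proof}

\subsection{Optimality}

A soft sampler can make all of its omissions together, on a few long runs. A hard sampler cannot. If $p$ has $k$ positive entries, then exactly $k-m$ of them are omitted on every run, so
\[
(k-m)\,\E_pN=\sum_{i:p_i>0}(1-mp_i)\,\E_p[N\mid i\notin S].
\]
Suppose $p$ has no heavy index. By Lemma~\ref{lem:omit}, every blind algorithm that is efficient near $p$ satisfies
\begin{equation}\label{eq:local}
\E_pN\ge1+\frac{m-1}{k-m}\sum_{i:p_i>0}\frac1{1-mp_i}.
\end{equation}
For example, efficiency near the uniform distribution on $m+1$ outcomes takes at least $1+(m-1)(m+1)^2$ draws, whereas BS-S meets the soft constraint there with $O(m^2)$.

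For small $\delta$ we need a different argument. It shows that a hard sampler must output about twice as many repeated outcomes as $m$ draws can supply, and that the others are slow to find.

\begin{lemma}[Collision bound]\label{lem:coll}
If $n\ge m/\delta+1$, then $\Nh\ge m+(m-1)\sqrt\delta/8$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:coll}.
\end{proof}

\begin{theorem}\label{thm:hard}
There is an absolute constant $C$ such that for all $m\ge2$, $0<\delta<1$ and $n\ge m/\delta+1$,
\[
\frac{m\sqrt\delta\,\Lambda}{256}\le\Nh-m\le C\,m\sqrt\delta\,\Lambda,
\]
where $\Lambda=\eps^{-1}\min\{m,\eps^{-1}\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:hard}.
\end{proof}

\section{Generalizations and Open Questions}

Our algorithms never use the value of $n$. They can be run using only tests of equality between draws, since membership in $B$ matters only for elements of $A_0$. They apply unchanged to countably infinite alphabets.

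Barnes et al.\ also treat strictly convex, additively separable divergences. By \cite[Theorem~2]{eus}, an optimal $Q$ then has $Q_i\in\{0,y_i\}$, where the values $y_i>0$ depend on $p$ and satisfy $\sum_ip_i/y_i=m$. Suppose a blind algorithm is optimal on a relatively open set of positive distributions. By \eqref{eq:word} the $y_i$ are constant on that set, and the identity then forces $y_i=1/m$ for every $i$. On open sets, therefore, these divergences lead either to an impossible task or to the one solved here.

We have not determined the best constants. Inequality \eqref{eq:local}, applied at uniform distributions, gives $\Nh\ge(1-o(1))m/\eps^2$ when $\eps\to0$ and $\eps m\to\infty$. Is the constant $1$ attained?

Our samplers control only the inclusion probabilities, which is all that efficiency requires. We do not know whether a prescribed design, such as Sampford's, can be sampled blindly in $O(m)$ draws.

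Finally, the cost of BS-H is set largely by the promise, even when the actual $p$ is much more diffuse. It would be interesting to know how closely a single sampler can approach \eqref{eq:local} at every $p\in\cP_\delta$.

\appendices

\section{Existence}

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{pf:fixed}

We use the classical completeness argument of Lehmann and Scheff\'e. We may assume that the algorithm reads exactly $r\ge1$ draws. Let $K$ be their vector of counts, so that $\hat p=K/r$. By \eqref{eq:word}, the conditional law of $Q$ given $K$ does not depend on $p$. Put $g(K)=\E[Q\mid K]$. Unbiasedness says that
\[
\sum_K\binom rK\bigl(g(K)-K/r\bigr)\prod_ip_i^{K_i}=0
\]
on a relatively open subset of the simplex. The left side is a homogeneous polynomial in $p$, so it vanishes on an open cone and all its coefficients are zero.

Thus, given $K$, the vector $Q$ is an unbiased $m$-sparsification of $\hat p$. Being nonnegative, it vanishes outside the support of $\hat p$. The plug-in rule minimizes $\E[F(Q)+\alpha\cdot Q\mid K]$ among such vectors. This follows from Jensen's inequality if $\hat p$ is $m$-sparse, and from \cite[Theorem~1]{eus} otherwise. Averaging over $K$ proves the first claim.

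With positive probability all the draws are equal, and then $Q$ has at most one nonzero entry. An efficient sparsification has exactly $m\ge2$ nonzero entries. This proves the second claim.

\subsection{Proof of Theorem~\ref{thm:exist}}\label{pf:exist}

Suppose an algorithm is efficient on $\cP$, and let $p,p'\in\cP$. By \eqref{eq:word}, the output has the same null sets under $p$ and $p'$. If $i$ is heavy for $p$, then $Q_i=p_i$ almost surely under $p$, and hence under $p'$. Taking means gives $p_i'=p_i$. Moreover $i$ is heavy for $p'$, because a light coordinate vanishes with positive probability.

Conversely, let $H$ be the common heavy set and $h=|H|$. The threshold $\ell=(1-p(H))/(m-h)$ is the same for all $p\in\cP$. By compactness there is $\delta<1$ with $p_i/\ell\le\delta$ for all $p\in\cP$ and $i\notin H$. Discarding the draws that fall in $H$ leaves independent draws from the distribution
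\[
\bar p_i=\frac{p_i}{(m-h)\ell},\qquad i\notin H.
\]
Run BS-H on these draws with parameters $(m-h,\delta)$, or take a single draw if $m-h=1$. By Lemma~\ref{lem:pair}, we obtain $m-h$ light indices with inclusion probabilities $p_i/\ell$. Assigning $\ell$ to them and the known values to $H$ gives a preservative vector.

\section{Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:clip}}\label{pf:clip}

\emph{Parameters.} Choose the integer $J\ge1$ for which $\gamma=2^{-J}$ satisfies $\eps/2<\gamma\le\eps$. Let $d_j=2^{-j-2}$ and $a_0=1/2$, and put
\[
a_{j+1}=\begin{cases}a_j+d_j,&j<J;\\ a_j-d_j,&j\ge J.\end{cases}
\]
The sequence rises to $a_J=1-\gamma/2$ and then decreases to the limit $1-\gamma$. In particular $1/2\le a_j\le1$. Put
\[
t_j=\frac{32}{\gamma^2}\cdot\begin{cases}(2/5)^{J-j},&j\le J;\\ 16^{\,j-J},&j\ge J,\end{cases}
\]
so that $1\le t_0\le t_1\le\cdots$, and
\[
\rho_j=\frac1{2t_j^2d_j^3}=\frac\gamma{32}\cdot\begin{cases}(25/32)^{J-j},&j\le J;\\ 32^{-(j-J)},&j\ge J.\end{cases}
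\]
Define $N_j=\lceil\mu t_j\rceil$ and $\tau_j=N_j/\mu\ge t_j$, and let
\[
w_0=a_0,\qquad w_{j+1}=(a_{j+1}-a_j)_++\rho_j .
\]

\emph{Part (a).} We have $\sum_j\rho_j\le\frac\gamma{32}\bigl(\frac{32}7+\frac1{31}\bigr)<\gamma/4$. Hence
\[
\sum_jw_j=a_J+\sum_j\rho_j\le1-\gamma/4\le1-\eps/8 .
\]
Summing three geometric series gives
\begin{align*}
\sum_jw_jt_j&=\sum_{j\le J}2^{-j-1}t_j+\sum_{j<J}\rho_jt_{j+1}+\sum_{j\ge J}\rho_jt_{j+1}\\
&\le\frac{80}\gamma+\frac{25}{22\gamma}+\frac{32}\gamma\le\frac{114}\gamma .
\end{align*}
Therefore $\sum_jw_jN_j\le114\mu/\gamma+1\le230\mu/\eps$.

\emph{The functions.} Let $W_{j,k}$ be the number of marked items in a uniform $N_j$-subset of $N_{j+1}$ items, $k$ of which are marked. Starting from $G_0(k)=k/\tau_0$, define
\begin{gather*}
\phi_j=\min\{1,G_j/w_j\},\qquad R_j=(G_j-w_j)_+,\\
G_{j+1}(k)=\E R_j(W_{j,k}).
\end{gather*}
Then $0\le\phi_j\le1$ and $G_j=w_j\phi_j+R_j$. We claim that
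\begin{equation}\label{eq:inv}
R_j(k)\le\Bigl(\frac k{\tau_j}-a_j\Bigr)_+,\qquad \phi_j(k)\le\frac k{\tau_ja_j}.
\end{equation}
Since $a_j\ge1/2$, the second inequality gives part (b).

Both inequalities hold for $j=0$ because $w_0=a_0$. Assume them for $j$. Let $g(z)=(z/\tau_j-a_j)_+$, and for $y\ge0$ let
\[
\Psi(y)=\E g(\Poi(\tau_jy)).
\]
Differentiating a Poisson expectation in its mean replaces $g$ by its forward difference. The differences of $g$ are nondecreasing and lie in $[0,1/\tau_j]$. So $\Psi$ is convex, nondecreasing and $1$-Lipschitz, and $\Psi(0)=0$.

By \cite[Theorem~4]{hoeffding}, the expectation of a continuous convex function of a sum sampled without replacement is at most the corresponding expectation with replacement. So $\E g(W_{j,k})$ does not decrease if $W_{j,k}$ is replaced by $\Bin(N_j,k/N_{j+1})$. Nor does it decrease when each Bernoulli summand is then replaced by a Poisson variable of the same mean. Indeed, on the integers a convex function lies above the line through its values at $0$ and $1$. The mean of $W_{j,k}$ is $\tau_jk/\tau_{j+1}$, so
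\begin{equation}\label{eq:GPsi}
G_{j+1}(k)\le\E g(W_{j,k})\le\Psi(k/\tau_{j+1}).
\end{equation}

Now let $\lambda=\tau_ja_{j+1}$ and $Z=\Poi(\lambda)/\tau_j-a_{j+1}$. Then $\E Z=0$ and
\[
\E Z^4=(3\lambda^2+\lambda)/\tau_j^4\le4/t_j^2 .
\]
If $j\ge J$, then $\Psi(a_{j+1})=\E(Z-d_j)_+$. If $j<J$, then $\Psi(a_{j+1})=\E(Z+d_j)_+=d_j+\E(-Z-d_j)_+$. For $d>0$, the maximum of $(z-d)/z^4$ over $z>0$ is $27/(256d^3)$, which is less than $1/(8d^3)$. In both cases, therefore,
\[
\Psi(a_{j+1})\le(a_{j+1}-a_j)_++\frac{\E Z^4}{8d_j^3}\le w_{j+1}.
\]
Since $\Psi$ is nondecreasing and $1$-Lipschitz, $\Psi(y)\le w_{j+1}+(y-a_{j+1})_+$. Since it is convex and vanishes at $0$, $\Psi(y)\le w_{j+1}y/a_{j+1}$ for $y\le a_{j+1}$. Together with \eqref{eq:GPsi} and $\phi_{j+1}\le1$, these two bounds prove \eqref{eq:inv} for $j+1$.

\emph{Part (c).} Let $Y_j$ be the number of heads in the first $N_j$ flips of a coin of bias $x$. Given $Y_{j+1}=k$, the variable $Y_j$ has the law of $W_{j,k}$. Hence $\E G_{j+1}(Y_{j+1})=\E R_j(Y_j)$. As $\E G_0(Y_0)=\mu x$, telescoping gives
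\[
\mu x=\sum_{j\le r}w_j\,\E\phi_j(Y_j)+\E R_r(Y_r).
\]
For $r\ge J$ we have $a_r\ge1-\eps\ge\mu x$. By \eqref{eq:inv},
\[
0\le\E R_r(Y_r)\le\E\,|Y_r/\tau_r-\mu x|\le\tau_r^{-1/2},
\]
which tends to zero.

\subsection{Proof of Lemma~\ref{lem:pair}}\label{pf:pair}

Fix $p\in\cP_\delta$ and let $\pi$ be the law of the output of BS-S. By \eqref{eq:T}, the excess $\xi$ has mean zero and $|\xi|\le m$. Moreover
\[
\beta:=\E\,\xi_+=\E(-\xi)_+\ge m\eps/8 .
\]
Whatever the sign of $\xi(T)\ne0$, each candidate $T'$ is accepted with probability $\beta/m>0$. The accepted set has law $\pi(T')|\xi(T')|/\beta$ on the sets of the opposite sign. The vector $v$ lies in $[0,1]^n$ and its entries sum to $m$, so the output $S$ has exactly $m$ elements.

Take sets $U,V$ with $\xi(U)=a>0$ and $\xi(V)=-b<0$. They are paired, in one order or the other, with probability $\pi(U)\pi(V)(a+b)/\beta$. Their contribution to $\E\one_S$ is therefore
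\[
\pi(U)\pi(V)\,(b\one_U+a\one_V)/\beta .
\]
We have $\sum_V\pi(V)b=\sum_U\pi(U)a=\beta$. So the sum over all pairs is $\sum_U\pi(U)\one_U+\sum_V\pi(V)\one_V$. Adding the sets of zero excess gives $\E\one_S=\E\one_T=mp$.

The expected number of calls to BS-S is $1+\Pr(\xi\ne0)\,m/\beta$. Since $\xi$ is an integer, $\Pr(\xi\ne0)\le\min\{1,2\beta\}$. The expected number of calls is thus at most $1+\min\{8/\eps,2m\}$. The calls are independent and identically distributed, and their number is a stopping time. Wald's identity gives the stated cost.

\subsection{Proof of Lemma~\ref{lem:bias}}\label{pf:bias}

Regard $S_0$ as a function of a word $\omega$ of length $2m$ over any alphabet. A letter belongs to $S_0(\omega)$ exactly when it occurs in $\omega$, fewer than $m$ distinct letters precede its first occurrence, and $\omega$ has at least $m$ distinct letters in all.

Write $\omega^{s\to i}$ for $\omega$ with its $s$th letter replaced by $i$, and let $\star$ be a letter outside $[n]$. Define subsets of $[n]^{2m}$ by
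\begin{align*}
\Gamma_s&=\{\omega:\star\in S_0(\omega^{s\to\star})\},\\
\Gamma_{s,i}&=\{\omega:i\in S_0(\omega^{s\to i}),\ i\notin\{\omega_1,\dots,\omega_{s-1}\}\}.
\end{align*}
Membership in these sets does not depend on $\omega_s$. Let $X=(X_1,\dots,X_{2m})$. Splitting according to the first occurrence of $i$ gives
\[
\Pr(i\in S_0(X))=p_i\sum_s\Pr(X\in\Gamma_{s,i}).
\]

The words $\omega^{s\to\star}$ and $\omega^{s\to i}$ agree before position $s$, and the first has at least as many distinct letters as the second. So $\Gamma_{s,i}\subseteq\Gamma_s$. If $i$ occurs in $\omega$ at no position other than $s$, the two words differ only by renaming a letter, and $\omega$ lies in both sets or in neither. Hence $\Gamma_s\setminus\Gamma_{s,i}$ splits into disjoint sets $\Gamma_{s,r,i}$, for $r\ne s$, according to the first position $r\ne s$ that holds $i$. Every word in $\Gamma_{s,r,i}$ has $i$ in position $r$, so
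\[
\Pr(X\in\Gamma_{s,r,i})=p_i\Pr(X^{r\to i}\in\Gamma_{s,r,i}).
\]
Choose $(s,r)$ uniformly among the $2m(2m-1)$ ordered pairs of distinct positions, and let
\[
B=\{i:X^{r\to i}\in\Gamma_{s,r,i}\}.
\]
The lemma follows with $\kappa=\sum_s\Pr(X\in\Gamma_s)$.

\subsection{Proof of Lemma~\ref{lem:diffuse}}\label{pf:diffuse}

\emph{The steps are well defined.} Fix $p\in\cP_\delta$. Since $m/\sqrt\delta\le M\le3m/(2\sqrt\delta)$, we have
\[
Mp_i\le\tfrac32\sqrt\delta\le\tfrac12,\qquad 1\le\frac1{3\sqrt\delta}\le L\le\frac1{2\sqrt\delta}.
\]
So the first call to BS-H meets its promise. Since $|A|\le M$, we have $Lp(A)\le LM\delta/m=1/2$. Hence $q$ is a probability vector. It satisfies $mq_i\le(L+1)\delta\le1/2$, so the second call also meets its promise.

To draw from $q$, first flip a coin of bias $Lp(A)$. Lemma~\ref{lem:clip}, with $\mu=L$ and slack $1/2$, produces one from the indicators $\one\{X_r\in A\}$ using $O(L)$ expected draws. On heads, draw until an element of $A$ appears and use that element. On tails, use one new draw. The result has law $q$. The wait for an element of $A$ contributes $Lp(A)/p(A)=L$ expected draws, or none if $p(A)=0$. Each draw from $q$ therefore costs $O(L)$.

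\emph{Correctness.} We have $\Pr(i\in A)=Mp_i\Pr(i\in B)$. The second branch of a round includes $i$ with probability
\[
m\,\E q_i=\frac{m^2}{2\delta}\,p_i^2\Pr(i\in B)+\kappa'p_i,
\]
where $\kappa'=m(1-L\,\E p(A))$. The definition of $\eta$ gives
\[
\eta\,\frac{m^2}{2\delta}=(1-\eta)\,2m(2m-1).
\]
By Lemma~\ref{lem:bias}, a round returns a set containing $i$ with probability $((1-\eta)\kappa+\eta\kappa')p_i$. The rounds are independent and identically distributed, so the final inclusion probabilities are proportional to $p_i$. They sum to $m$, which proves \eqref{eq:marg}.

\emph{Cost.} Let $N'$ be the number of draws needed to see $m$ distinct outcomes. Until that time, each draw is new with conditional probability at least $1-\delta$. So $\E N'\le m/(1-\delta)$. By Markov's inequality applied to $N'-m$, a trial fails with probability at most $\delta/(1-\delta)$.

By Lemma~\ref{lem:pair} and Wald's identity, the second branch uses $O(M+m+mL)=O(m/\sqrt\delta)$ expected draws. It is taken with probability $\eta\le8\delta$. Applying Wald's identity to the rounds bounds the cost by
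\[
\frac{m/(1-\delta)+O(m\sqrt\delta)}{1-\delta/(1-\delta)}=m+O(m\sqrt\delta).
\]

\section{Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:omit}}\label{pf:omit}

Let $x=p_i$ and $\psi(\theta)=1-x+xe^\theta$. Define a distribution $p^\theta$ by $p_i^\theta=xe^\theta/\psi(\theta)$ and $p_j^\theta=p_j/\psi(\theta)$ for $j\ne i$. For small $|\theta|$, the algorithm omits $i$ under $p^\theta$ with probability $f(\theta)=1-mp_i^\theta$. By \eqref{eq:word},
\[
\frac{f(\theta)}{f(0)}=\E_p\bigl[e^{\theta K_i}\psi(\theta)^{-N}\bigm|i\notin S\bigr],
\]
where $K_i\le N$ counts the draws equal to $i$. We may assume that $\nu=\E_p[N\mid i\notin S]$ is finite. Jensen's inequality gives
\[
\log\frac{f(\theta)}{f(0)}\ge\theta\,\E_p[K_i\mid i\notin S]-\nu\log\psi(\theta).
\]
Adding the inequalities for $\theta$ and $-\theta$ cancels the term in $K_i$. Dividing by $\theta^2$ and letting $\theta\to0$ yields
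\[
(\log f)''(0)\ge-\nu\,(\log\psi)''(0)=-\nu\,x(1-x).
\]
Since $\frac d{d\theta}p_i^\theta=p_i^\theta(1-p_i^\theta)$, we also have
\begin{align*}
(\log f)''(0)&=-x(1-x)\,\frac d{dx}\,\frac{mx(1-x)}{1-mx}\\
&=-x(1-x)\Bigl(1+\frac{m-1}{(1-mx)^2}\Bigr).
\end{align*}
Comparing the two expressions proves the lemma.

\subsection{Proof of Lemma~\ref{lem:coll}}\label{pf:coll}

As in~\cite{powering}, we test the sampler with an outcome of vanishing mass. Take any hard sampler. Apply a uniformly random permutation of $[n]$ to its draws, and the inverse permutation to its output. The result is again a hard sampler, and its cost is no larger. We may therefore assume that $c(\omega,\{S\})$ in \eqref{eq:word} is unchanged when the same permutation is applied to $\omega$ and $S$.

Let $k=\lceil m/\delta\rceil$, let $u\in\cP_\delta$ be uniform on $[k]$, and let $z=k+1\le n$. Call $(\omega,S)$ \emph{possible} if it has positive probability under $u$. In a possible pair, $S\subseteq[k]$ by \eqref{eq:marg}. Also every $i\in S$ occurs in $\omega$, since otherwise exchanging $i$ and $z$ would give a possible pair whose output contains $z$. So $\omega$ has at least $m$ distinct letters, and $N\ge m$ almost surely under $u$.

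Let $Z_1$ be the number of elements of $S$ that were drawn exactly once. Then $Z_2=m-Z_1$ is the number drawn at least twice.

\emph{Many repeated outcomes are needed.} For $0<w\le\delta/m$, let $p^w\in\cP_\delta$ give mass $w$ to $z$ and mass $(1-w)/k$ to each element of $[k]$. Consider a possible pair $(\omega,S)$ together with an $i\in S$ that occurs once in $\omega$. Exchanging $i$ and $z$ gives a pair $(\omega',S')$ with $z\in S'$ and
\[
\Pr\nolimits_{p^w}(\omega',S')=kw(1-w)^{|\omega|-1}\Pr\nolimits_u(\omega,S).
\]
Each $(\omega',S')$ arises from at most $k-m+1$ triples $(\omega,S,i)$. This is because $i$ determines the triple and must be a letter of $[k]$ that is absent from $\omega'$. Therefore
\[
mw=\Pr\nolimits_{p^w}(z\in S)\ge\frac{kw}{k-m+1}\,\E_u\bigl[(1-w)^{N-1}Z_1\bigr].
\]
Divide by $w$ and let $w\to0$. Monotone convergence gives $\E_uZ_1\le m(k-m+1)/k$, that is,
\begin{equation}\label{eq:need}
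\E_uZ_2\ge m(m-1)/k .
\end{equation}

\emph{Repeated outcomes are slow to find.} The event $N\ge r$ is decided before draw $r$. So the probability that draw $r$ is read and repeats an earlier draw is at most $\Pr_u(N\ge r)(r-1)/k$.

Let $b=\sqrt{mk}$ and $D=\E_u(N-m)$. If $N\le m+b$, then $Z_2$ is at most the number of repeats read at positions $r\le m+b$. Otherwise $Z_2\le m$, and by Markov's inequality this case has probability at most $D/b$. Treating the positions $r\le m$ and $r>m$ separately, we obtain
\begin{align*}
\E_uZ_2&\le\frac{m(m-1)}{2k}+\frac{m+b}k\,D+\frac mb\,D\\
&\le\frac{m(m-1)}{2k}+3D\sqrt{m/k}.
\end{align*}
With \eqref{eq:need}, this gives $D\ge\frac{m-1}6\sqrt{m/k}$. Finally $k\le3m/(2\delta)$, so $D\ge(m-1)\sqrt\delta/8$.

\subsection{Proof of Theorem~\ref{thm:hard}}\label{pf:hard}

Note that $\Lambda\ge1$. If $\delta\le1/64$, the upper bound follows from Lemma~\ref{lem:diffuse}. If $\delta>1/64$, Lemma~\ref{lem:pair} gives $\Nh\le2070\,m\Lambda\le16560\,m\sqrt\delta\,\Lambda$.

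If $\Lambda<16$, Lemma~\ref{lem:coll} gives
\[
\Nh-m\ge m\sqrt\delta/16\ge m\sqrt\delta\,\Lambda/256 .
\]

Suppose that $\Lambda\ge16$. Then $\eps\le1/4$, so $\delta\ge3/4$. Apply \eqref{eq:local} to the distribution \eqref{eq:test}, keep only the terms $i\le m$, and let $\delta'\to\delta$. Since $k-m\le m\eps/\delta+1$ there,
\[
\Nh\ge\frac{m(m-1)}{\eps(k-m)}\ge\frac{\delta(m-1)}{\eps(\eps+1/m)}\ge\frac{\delta m\Lambda}4\ge\frac{3m\Lambda}{16}.
\]
As $m\le m\Lambda/16$, we conclude that $\Nh-m\ge m\Lambda/8$, which implies the stated lower bound.

\end{document}
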